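# The Expected Intersection-over-Union by Expanding One Square

Claude

*Autonomous unpublished manuscript*

**Abstract**

Decisions under the intersection-over-union (IoU) utility are commonly made by replacing the expected ratio $\mathbb E[S/T]$ of intersection to union with the ratio of expectations $\mathbb ES/\mathbb ET$. Nowozin justified this for $n$ conditionally independent labels by an $O(n^{-1})$ error guarantee, using a series expansion and the delta method. Later analyses use Jensen's inequality and bounds on reciprocal moments. We give a proof that needs none of these tools. Expanding one square shows that the error lies between $0$ and $1/\mathbb ET$, for every $n$ and every fixed decision with $\mathbb ET>0$, even if the labels are only pairwise independent. The $O(n^{-1})$ guarantee follows whenever $\mathbb ET$ is of order $n$. The original statement leaves this condition implicit, and is false if no condition is imposed. For independent labels and a class that is predicted at least once, we also determine the error up to absolute constants.

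## 1. Introduction

A probabilistic segmentation model provides beliefs about the label of each pixel, and decision theory asks for the labeling with the highest expected utility under these beliefs. For the IoU utility, each class contributes the expectation of a ratio of two random counts, an intersection $S$ and a union $T$. This expectation is inconvenient to optimize, whereas $\mathbb ES$ and $\mathbb ET$ are sums over pixels.

The main theoretical result of Nowozin [8, Eq. (8)] is that, for $n$ conditionally independent pixels,

$$\mathbb E\left[\frac ST\right]=\frac{\mathbb ES}{\mathbb ET}+O(n^{-1}).\tag{1}$$

It is the justification for the objective optimized in that paper. No growth condition is displayed with (1), but the delta method used to derive it needs $\mathbb ET/n$ to stay away from zero. We state this condition explicitly, and show in Example 4 that it cannot simply be dropped.

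Our proof of (1) rests on the observation that the error, multiplied by $(\mathbb ET)^2$, is the mean of $(T-\mathbb ET)^2$ weighted by the IoU itself. The weight lies in $[0,1]$, so the lower and upper bounds follow at once.

### 1.1. Prior Work

The ratio of expectations was used as a surrogate by Tarlow and Adams [12] and by Krähenbühl and Koltun [6]. Nowozin [8] expands $\mathbb E[S/T]$ in an infinite series due to Rice [9], shows that the first correction vanishes, and cites the delta method [11] for the rest. For a broader class of utilities, Schultheis et al. [10] bound the error of such a substitution by $O(n^{-1/2})$.

The closest work, and the shortest route to (1) that we know in the literature, is the reciprocal moment approximation of Wang and Dai [13]. It builds on Dai and Li [4], Chao and Strawderman [3], and Wooff [15]. For a sum $\Gamma$ of $d$ independent Bernoulli variables and $\tau\ge1$, it states that

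$$\frac1{\tau+\mathbb E\Gamma}\le\mathbb E\left[\frac1{\tau+\Gamma}\right]\le\frac1{\tau-1+\frac{d+1}{d}\mathbb E\Gamma}.\tag{2}$$

Combined with the factorization $\mathbb E[S/T]=\mathbb ES\cdot\mathbb E[1/T]$, this bounds the error by $1/(\mathbb ET-1)$ when $\mathbb ET>1$. In later work [14] the same authors treat the Dice score under local dependence, using Wooff's mean-variance bound on reciprocal moments. Borges et al. [2] bound the relative error of the corresponding Dice approximation.

The algebra we use has classical relatives. Hartley and Ross [5] express the bias of a ratio exactly as $-\operatorname{Cov}(S/T,T)/\mathbb ET$. The exact Taylor remainder of $1/x$ is a special case of the sharpened Jensen inequality of Liao and Berg [7], and our identity (4) is a rearrangement of that remainder multiplied by $S$. Using the boundedness of a ratio to control its bias is familiar from importance sampling [1]. We claim no novelty for these ideas or for the rate. Indeed, for independent labels our upper bound can also be deduced from [7] or [15].

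**Contributions.** 1. We give a shorter, self-contained proof of (1) for $\mathbb ET$ of order $n$, with an explicit constant and under pairwise independence only (Theorem 3). 2. For independent labels and a class predicted at least once, we give a necessary and sufficient condition for (1) (Proposition 5). 3. We deduce bounds for approximately optimal decisions, random decisions, and dependent beliefs (Section 3). The first contribution does not depend on the other two.

## 2. Problem and Statistical Approximation

We use the setting of [8]. The pixels are $\mathcal V=\{1,\dots,n\}$ and the classes are $\mathcal Y=\{1,\dots,K\}$. The unknown labeling $z\in\mathcal Y^{\mathcal V}$ has distribution $p$, already conditioned on the observed image, with marginals $p_i$.

**Problem 1** (Optimal Decision)**.** Given a utility $U$, find $y\in\mathcal Y^{\mathcal V}$ maximizing $\mathbb E_{z\sim p}[U(z,y)]$.

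### 2.1. Intersection-over-Union Utility

**Definition 2** (IoU Utility)**.** For a decision $y$ and a class $k$, let

$$S_k=\sum_{i\in\mathcal V}1_{\{z_i=k\,\wedge\,y_i=k\}},\qquad T_k=\sum_{i\in\mathcal V}1_{\{z_i=k\,\vee\,y_i=k\}},\qquad R_k=\frac{S_k}{T_k}.$$

When $T_k=0$, give $R_k$ any fixed value in $[0,1]$. The utility is $U_{\rm iou}=\frac1K\sum_kR_k$.

We fix $y$ and $k$ and drop the subscript $k$. Under every such convention, $0\le R\le1$ and $RT=S$. With $A=\{i:y_i=k\}$ and $X_i=1_{\{z_i=k\}}$ we have

$$S=\sum_{i\in A}X_i,\qquad T=|A|+\sum_{i\notin A}X_i.\tag{3}$$

The means are therefore

$$s=\mathbb ES=\sum_{i\in A}p_i(k),\qquad t=\mathbb ET=|A|+\sum_{i\notin A}p_i(k).$$

For $t>0$ we write $\Delta=\mathbb ER-s/t$ for the approximation error.

**Theorem 3.** *Suppose that the labels $z_i$ are pairwise independent, as is the case when $p(z)=\prod_ip_i(z_i)$. For every decision and class with $t>0$,*

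$$0\le\Delta\le\frac{\operatorname{Var}T}{t^2}\le\frac1t.$$

*In particular, if $t\ge cn$ for a constant $c>0$, then (1) holds with error at most $1/(cn)$.*

*Proof.* Expanding the square and using $RT=S$ gives

$$R\,(T-t)^2=ST-2tS+t^2R.\tag{4}$$

The two sums in (3) run over disjoint sets of pixels, so $\mathbb E[ST]=st$. Taking expectations in (4), we get

$$\mathbb E\big[R\,(T-t)^2\big]=t^2\,\mathbb ER-st=t^2\Delta.\tag{5}$$

Since $0\le R\le1$, the left side lies between $0$ and $\operatorname{Var}T=\sum_{i\notin A}p_i(k)(1-p_i(k))\le t$. ∎

This completes the proof of the main result. The intermediate results of [8] are visible in it: the formulas for $s$ and $t$ are its Proposition 4, and $\mathbb E[ST]=st$ is its Proposition 5.

### 2.2. Tightness of the Approximation

We now examine the condition $t\ge cn$. Some restriction is needed, because adding pixels that play no role for class $k$ cannot improve the approximation.

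**Example 4.** Let $K\ge2$, $n\ge2$ and $A=\{1\}$. Take independent labels with $p_1(k)=1$, $p_2(k)=\frac12$, and $p_i(k)=0$ for $i\ge3$. Then $S=1$ and $T$ is uniform on $\{1,2\}$, so $\Delta=\frac34-\frac23=\frac1{12}$ for every $n$.

We can also say exactly when (1) holds. If $A=\emptyset$ then $S=0$, and $\Delta=0$ provided that $P(T=0)=0$, as assumed in [8], or that $0/0$ is read as $0$. The other case is settled by the following result.

**Proposition 5.** *Let $p(z)=\prod_ip_i(z_i)$ and $A\ne\emptyset$, and write $v=\operatorname{Var}T$. Then*

$$\frac{sv}{2t^3}\le\Delta\le\frac{4sv}{t^3}.$$

*Hence (1) holds along a sequence of such instances if and only if $sv/t^3=O(n^{-1})$.*

*Proof.* Put $D=T-t$. By (3), $S$ and $T$ are independent, $T\ge1$, and $v\le t-1$. Thus (5) reads $\Delta=s\,\mathbb E[D^2/T]/t^2$, and it suffices to prove

$$\frac v{2t}\le\mathbb E\left[\frac{D^2}T\right]\le\frac{4v}t.$$

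This is trivial for $v=0$, so let $v>0$. The variable $D$ is a sum of independent centered variables $\xi_i$ with $|\xi_i|\le1$. Therefore

$$|\mathbb ED^3|=\Big|\sum_i\mathbb E\xi_i^3\Big|\le v,\qquad \mathbb ED^4\le\sum_i\mathbb E\xi_i^4+3v^2\le v+3v^2.$$

For the lower bound, note that $\mathbb E[D^2T]=tv+\mathbb ED^3\le2tv$. The Cauchy–Schwarz inequality gives

$$v^2\le\mathbb E[D^2/T]\;\mathbb E[D^2T]\le2tv\,\mathbb E[D^2/T].$$

For the upper bound, multiply the identity $\frac1T=\frac1t-\frac D{t^2}+\frac{D^2}{t^2T}$ by $D^2$ and use $T\ge1$:

$$\mathbb E\left[\frac{D^2}T\right]\le\frac vt+\frac{\mathbb ED^4-\mathbb ED^3}{t^2}\le\frac vt+\frac{v(2+3v)}{t^2}\le\frac{4v}t.$$

The last step uses $v\le t-1$. ∎

When $s$ and $v$ are both of order $n$, so is $t$, and the error is of order exactly $n^{-1}$. The rate in (1) therefore cannot be improved.

## 3. Further Results

### 3.1. Approximately Optimal Decisions

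Let $F(y)=\mathbb E_z[U_{\rm iou}(z,y)]$ be the true objective, and let $G(y)=\frac1K\sum_k\mathbb ES_k/\mathbb ET_k$ be the objective optimized in [8, 12]. The expected size of class $k$ is $\gamma_k=\sum_ip_i(k)$, which does not depend on $y$.

**Corollary 6.** *Suppose that the labels are pairwise independent and every $\gamma_k$ is positive. Put $\varepsilon=\frac1K\sum_k\gamma_k^{-1}$. Then $0\le F(y)-G(y)\le\varepsilon$ for all $y$. If $G(\hat y)\ge\max_yG(y)-\delta$, then $F(\hat y)\ge\max_yF(y)-\delta-\varepsilon$.*

*Proof.* We have $\mathbb ET_k\ge\gamma_k$ for every $y$, so the first claim follows by averaging Theorem 3 over the classes. Then $F(y)\le G(y)+\varepsilon\le G(\hat y)+\delta+\varepsilon\le F(\hat y)+\delta+\varepsilon$ for every $y$. ∎

Thus (1) holds uniformly over all decisions if each class has expected size at least $cn$.

### 3.2. Random Decisions and Dependent Beliefs

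The simulation in [8, Section 2.2] samples $y$ as well as $z$, so that $S$ and $T$ are in general correlated. Identity (4) covers this case too, and it also covers dependent labels.

**Corollary 7.** *Let $t=\mathbb ET>0$, where expectations are over all the randomness.*

*(a) If $y$ is random and the pairs $(y_i,z_i)$ are independent across pixels, then $|\Delta|\le1/t$.*

*(b) If $y$ is fixed and $p$ is arbitrary, then $|\Delta|\le t^{-2}\sum_{i,j}|\operatorname{Cov}(X_i,X_j)|$. In particular, (1) holds if this sum is $O(n)$ and $t\ge cn$.*

*Proof.* For any joint distribution, taking expectations in (4) gives

$$t^2\Delta=\mathbb E\big[R\,(T-t)^2\big]-\operatorname{Cov}(S,T),\tag{6}$$

and the first term on the right lies in $[0,\operatorname{Var}T]$.

(a) Let $a_i\le b_i$ be the probabilities that pixel $i$ lies in the intersection and in the union. Then $\operatorname{Var}T=\sum_ib_i(1-b_i)$ and $\operatorname{Cov}(S,T)=\sum_ia_i(1-b_i)$. Both lie in $[0,t]$, so $|t^2\Delta|\le t$.

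(b) By (3), $\operatorname{Var}T$ is the sum of $\operatorname{Cov}(X_i,X_j)$ over $i,j\notin A$, and $\operatorname{Cov}(S,T)$ is the sum over $i\in A$, $j\notin A$. These sets of pairs are disjoint, so the claim follows from (6). ∎

## 4. Discussions

**What the proof removes.** The argument of [8] leaves the control of the remainder to the delta method. The route through (2) has three steps: factor out $\mathbb E[1/T]$, bound it below by Jensen's inequality, and bound it above by a separate inequality for reciprocal moments. The last step carries the difficulty, because $1/T$ is large when $T$ is small, and it relies on a deterministic lower bound on $T$. In (4) we never separate $1/T$ from the numerator. The quantity $S/T$ is bounded by definition, so small values of $T$, including $T=0$, need no treatment, and one equation gives both bounds.

**The role of independence.** The factorization $\mathbb E[S/T]=\mathbb ES\cdot\mathbb E[1/T]$ rests on the independence of $S$ and $T$. Our proof uses only covariances, which is why pairwise independence suffices. Corollary 7(a) also shows that the vanishing of $\operatorname{Cov}(S,T)$ is not needed for the rate. Its role in Theorem 3 is to fix the sign of the error.

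## 5. Conclusion

For pairwise independent labels and a fixed decision with $\mathbb ET>0$, the ratio of expectations is a lower bound on the expected IoU and falls short of it by at most $1/\mathbb ET$. This follows from expanding one square, and it yields Nowozin's $O(n^{-1})$ guarantee whenever the expected union occupies a constant fraction of the pixels.
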